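# How many lockdowns, and which tests? Excess costs of suppression in a stochastic SIS model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the controlled SIS diffusion of Buckland, Christensen, Le Borne and Pokalyuk on a long, known horizon $T$. We ask how often a planner must switch, and what the planner must observe, to keep the total cost close to $T$ times the ergodic value. We assume that intervention costs are concave, that the infection persists without intervention and declines under maximal intervention, and that infection is costly enough for suppression to be strictly preferable. Then an expected number $\log_2\log T+O(1)$ of on–off lockdowns is necessary and sufficient for a bounded excess cost. With at most $m$ lockdowns, the least excess is asymptotic to an explicit multiple of $T^{2^{-m}}(\log T)^{1/2-2^{-m}}$. If switching is free, but prevalence after time zero is seen only through random tests at a fixed rate, the least excess has order $\log\log T$ without false positives and $\log T$ with them. Without tests it has order $\sqrt T$.

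## 1 Introduction

A rule that intervenes whenever prevalence exceeds a threshold is simple to state but demanding to run. It requires exact knowledge of prevalence, and in a diffusion model it switches infinitely often once the threshold is reached. A health authority can impose only a few lockdowns, and it learns about prevalence from tests. In this paper we determine the cost of each of these two limitations when suppression is worthwhile.

**Modeling framework.** We use the model of Buckland, Christensen, Le Borne and Pokalyuk [3], a controlled version of the SIS diffusion of Gray et al. [9]. They study threshold rules under a long-run average criterion and raise the subject of partial information. That criterion ignores all costs of order $o(T)$. We study the total cost up to a known date $T$, such as the arrival of a vaccine, minus $\eta_*T$, where $\eta_*$ is the ergodic value. We call this difference the *excess cost*.

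Single lockdowns are optimal in certain deterministic SIR problems [2], and lockdowns with fixed costs are treated as a resetting problem in [7]. The role of information in epidemic control is studied in [8, 11], and feedback from random testing in [13]. To our knowledge, the dependence of the excess cost on the horizon has not been determined under either limitation.

Several of our ideas have precedents. Our cost identity is a stochastic, nonlinear version of the neutrality theorem of Gros and Gros [10]. The closest mathematical work is Bartroff's [1] on sampling a Brownian motion in stages until it crosses a level. His stage lengths follow iterates of $u\mapsto\sqrt{u\log u}$. The functions $u^{2^{-m}}(\log u)^{1/2-2^{-m}}$ and the recursion behind our constants already occur there. He treats a bounded number of stages with exact observations. Here the dynamics are nonlinear, switches occur at arbitrary stopping times, the number of stages may diverge, and the state may be hidden. Schedules with $O(\log\log T)$ stages are also known in online learning [5] and revenue management [4]. Logarithmic detection delays are classical in change-point theory [12].

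**Main contributions.** All results assume (A1)–(A3) below, and that the parameters and the initial prevalence are known.

1. **The value of testing.** The least excess cost has order $\sqrt T$ without tests, $\log T$ with tests that can give false positives, and $\log\log T$ with tests that cannot (Theorem 3.5). The lower bounds hold for all test-based controls.
2. **The number of lockdowns.** With exact observation and a charge $K>0$ per on–off lockdown, the least excess including charges is $K\log_2\log T+O(1)$ (Theorem 3.4).
3. **A fixed budget.** For each fixed $m$ we find the asymptotic excess with at most $m$ lockdowns, including its constant (Theorem 4.1).
4. **No terminal date.** A single on–off policy attaining the ergodic value needs a superlogarithmic number of lockdowns, and any superlogarithmic number suffices (Proposition 4.2).

**Interpretation for biology and policy.** A lockdown buys a period of low prevalence whose length is uncertain. A good planner buys slightly too little and corrects the shortfall when the infection returns. Each correction reduces the remaining time to roughly its square root. Tests reveal the return only after infections have occurred. Without false positives one positive result is enough, whereas any positive false-positive rate forces the planner to accumulate evidence.

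The model has no importation and no finite-population extinction, and our policies drive prevalence exponentially low. The conclusions should be read with this in mind.

**Organization.** Section 2 sets up the model. Section 3 constructs the policies and proves the two main theorems from three estimates, which are established in Section 5. Section 4 treats limiting regimes. The remaining proofs are in the appendices.

*Notation.* We write $\beta,\gamma,\sigma>0$ for the contact rate, recovery rate and noise intensity, and $\bar\zeta\in(0,1]$ for the maximal intervention. With $c_2$ the intervention cost, put
$$r=\beta-\gamma-\tfrac12\sigma^2,\qquad p=\frac r{\beta\bar\zeta},\qquad s=\frac\sigma r,\qquad \theta=\frac{c_2(\bar\zeta)}{\beta\bar\zeta},\qquad \eta_*=\theta r .$$
Positive constants $c,C$ may change from line to line. They never depend on the horizon or the control.

## 2 SIS epidemic model with limited switching and observation

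Prevalence starts at $I_0=x\in(0,1)$ and solves
$$dI_t=\big(\beta(1-\zeta_t)(1-I_t)-\gamma\big)I_t\,dt+\sigma I_t(1-I_t)\,dW_t .$$
Let $\mathcal A^\zeta$ be the generator under the constant control $\zeta$. The process $X=-\log I$ satisfies
$$dX_t=\big(\beta\zeta_t(1-I_t)-\ell(I_t)\big)dt-\sigma(1-I_t)\,dW_t,\tag{2.1}$$
where
$$\ell(x)=r-\beta x+\sigma^2x(1-x/2)\ \ge\ r-\beta x .$$

**Admissible controls.** A control is a $[0,\bar\zeta]$-valued process, progressively measurable for a filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion. The solution stays in $(0,1)$, by the Lyapunov argument of [3, Section 5.3]. Our estimates are uniform in the filtration. We may therefore apply them conditionally on $\mathcal F_S$ at a stopping time $S$, with initial state $I_S$ and horizon $T-S$. We write $\mathbb E_S=\mathbb E[\,\cdot\mid\mathcal F_S]$.

An *on–off control* equals $\bar\zeta$ on intervals $[S_k,U_k)$ and $0$ elsewhere, for stopping times $S_1\le U_1\le S_2\le\dots\le T$. Its number of lockdowns is $N=\#\{k:S_k<T\}$, assumed finite almost surely. Empty lockdowns are allowed and are counted.

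**Random testing.** Tests take place at the points $t_j$ of a Poisson process of rate $\nu\ge0$. Test $j$ is positive if
$$V_j\le\varepsilon+(1-\varepsilon)I_{t_j}.$$
Here $\varepsilon\in[0,1)$ is the false-positive rate, the $V_j$ are uniform on $[0,1]$, and $W$, $(t_j)$, $V_1,V_2,\dots$ are independent. The number $\Pi_t$ of positive tests has intensity $\nu(\varepsilon+(1-\varepsilon)I_t)$.

A control is *test-based* if $\zeta_t$ is a measurable function of $t$, an independent random seed, and the times and results of the tests up to $t$. It need not be on–off.

**Cost structure and performance criterion.** The excess cost is
$$R_T(\zeta)=\mathbb E\int_0^T\big(c_1(I_t)+(1-I_t)c_2(\zeta_t)\big)dt-\eta_*T .$$
We assume:

- **(A1)** $0<r<\beta\bar\zeta$, so that $p\in(0,1)$.
- **(A2)** $c_1\ge0$ is Lipschitz with $c_1(0)=0$, and $c_2$ is increasing and concave with $c_2(0)=0<c_2(\bar\zeta)$.

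### 2.1 Constant intervention

Let $\pi$ be the stationary law without intervention [9], and let $\eta_0=\pi(c_1)$ be its cost. Put $x_1=\sigma^2/(2\beta)<1$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Assume (A1). Let $S\le S'$ be bounded stopping times.*

(a) *If $\zeta=\bar\zeta$ on $[S,S')$, then $\mathbb E_S\int_S^{S'}I_t\,dt\le CI_S^\lambda$, where $C,\lambda>0$ depend only on the parameters.*

(b) *If $\zeta=0$ and $I\le x_1$ on $[S,S')$, then $\mathbb E_S\int_S^{S'}I_t\,dt\le r^{-1}\mathbb E_S[I_{S'}-I_S]$.*

(c) *We have $\pi(\ell)=0$, and $\pi(\mathcal A^0h)=0$ for $h\in C^2[0,1]$. If $\zeta\equiv0$ and $f\in C[0,1]$ satisfies $f(x)=O(x)$ and $\pi(f)=0$, then $\mathbb E\int_0^uf(I_t)dt$ is bounded uniformly in $u$ and $x$.*

(d) *If $\zeta\equiv0$ and $x_0>0$, then $\mathbb EX_t$ is bounded uniformly in $t\ge0$ and $x\ge x_0$.*

## 3 Lockdown structure and verification of the optimal rates

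Put $g=c_1+\theta(\ell-r)$. Our last assumption says that suppression is strictly preferable.

- **(A3)** There are $\kappa>0$ and $h\in C^2[0,1]$ such that $g(x)+\mathcal A^\zeta h(x)\ge\kappa x$ for $x\in[0,1]$ and $\zeta\in\{0,\bar\zeta\}$.

**Remark 3.1.** Assumption (A3) holds with $h=0$ whenever $c_1(x)\ge\theta\beta x$. This covers the conditions used in the proof of [3, Lemma 3.1]. They include $c_1(1)>\gamma\theta$ and
$$\inf c_1'>c_2(\bar\zeta)+\beta(1-\bar\zeta)\big(c_1(1)+c_2(\bar\zeta)\big)/m_{\tilde H},\qquad 0<m_{\tilde H}\le\gamma,$$
so that $\inf c_1'>\theta\beta$. (The list of assumptions in [3] has a minus sign in the last bracket.) For linear $c_1$, Proposition 4.3 identifies (A3) exactly.

We assume (A1)–(A3) from now on, except in Proposition 4.3.

### 3.1 Reduction to a targeting problem

For a horizon $u$ define
$$G(x,\zeta)=g(x)+\mathcal A^\zeta h(x)+(1-x)\big(c_2(\zeta)-\theta\beta\zeta\big),$$
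$$J_u=J_u(x,\zeta)=\mathbb E\Big[\int_0^uG(I_t,\zeta_t)dt+\theta X_u\Big].$$
Taking expectations in (2.1) and in Itô's formula for $h$ gives
$$R_T=J_T-\theta X_0+h(x)-\mathbb Eh(I_T)=J_T+O(1).\tag{3.1}$$
Concavity gives $c_2(\zeta)\ge\theta\beta\zeta$, with equality at $0$ and $\bar\zeta$. Also $\mathcal A^\zeta h$ is affine in $\zeta$. Hence
$$G(x,\zeta)\ge\kappa x\quad\text{for all }\zeta,\qquad G(x,\zeta)\le Cx\quad\text{for }\zeta\in\{0,\bar\zeta\}.\tag{3.2}$$
Thus the planner pays for infections and, through $\theta X_u$, for suppression left unused at the end.

Define
$$D_t=u-t-X_t/r .$$
This forecasts how much time will remain when the infection returns, if there is no further intervention. Note that $D_t\le u-t$ and $D_u=-X_u/r$. By (2.1),
$$D_t=D_0-\frac1p\int_0^t\frac{\zeta_v}{\bar\zeta}\,dv+sW_t+Z_t,\tag{3.3}$$
where
$$Z_t=\frac1r\int_0^t\big(\ell(I_v)-r+\beta\zeta_vI_v\big)dv-s\int_0^tI_v\,dW_v .$$
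Write $Z_t^*=\sup_{v\le t}|Z_v|$, and similarly $W_t^*$. Both integrands in $Z$ are $O(I_v)$. Doob's inequality and $I^2\le I$ therefore give, uniformly in $x$ and in the bounded stopping time $S$,
$$\mathbb EZ_S^*\le C\Big(1+\mathbb E\int_0^SI_t\,dt\Big).\tag{3.4}$$
In particular,
$$\mathbb E[X_u+Z_u^*]\le C(1+J_u).\tag{3.5}$$

Put $\Delta=\eta_0-\eta_*$. Lemma 2.1(c) and (3.2) show that $\Delta=\pi(G(\cdot,0))>0$.

**Lemma 3.2 (Cost of the final reopening).** *Uniformly in $x\in(0,1)$ and $u\ge0$,*
$$J_u(x,0)=\mathbb E\big[\Delta(D_0+sW_u)^++\eta_*(D_0+sW_u)^-\big]+O(1).$$

*Proof.* Apply Lemma 2.1(c) to $f=G(\cdot,0)-\Delta(1-\ell/r)$ and use (2.1). This gives
$$J_u(x,0)=\Delta D_0+\eta_0\,\mathbb EX_u/r+O(1).$$
Let $B_t=X_0-rt-\sigma W_t=X_t+rZ_t$. Since $B_u^+=r(D_0+sW_u)^-$, it suffices to show that $\mathbb E|X_u-B_u^+|\le C$.

Let $\tau=\inf\{t:I_t\ge x_1\}\wedge u$. Lemma 2.1(b) and (3.4) give $\mathbb E|X_\tau-B_\tau|\le C$, which settles the event $\{\tau=u\}$. On $\{\tau<u\}$, Lemma 2.1(d) gives $\mathbb E_\tau X_u\le C$, while
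$$B_u^+\le|\log x_1|+|X_\tau-B_\tau|+\sup_{t\ge\tau}(B_t-B_\tau).$$
The last supremum is exponentially distributed with mean $\sigma^2/(2r)$. ∎

For example, lock down on $[0,pu)$ only. Then $D_{pu}=-X_0/r+sW_{pu}+Z_{pu}$. Lemmas 2.1(a) and 3.2 give, uniformly in $x$ and $u\ge1$,
$$J_u\le\theta X_0+C\sqrt u .\tag{3.6}$$

### 3.2 Construction of the policies

Set
$$z(u)=\sqrt u\log u,\qquad \omega(u)=\frac u{144\log^2u}.$$
Choose $u_0$ so large that $\omega$ is increasing on $[u_0,\infty)$ and, on that interval,
$$\omega(u)\ge\sqrt u\ge e,\qquad \tfrac2r\log u\le z(u)\le u/2,\qquad 1/u\le x_1 .$$
Let $T>u_0$. Start with $S_1=0$ and write $u_k=T-S_k$. As long as $u_k>u_0$:

1. Lock down from $S_k$ until $U_k=S_k+p\,(u_k-z(u_k))$.
2. Stay open until the first *alarm* at a time $S_{k+1}\in[U_k,T]$. If there is none, put $S_{k+1}=T$.

Once $u_k\le u_0$, stay open for good. The number of lockdowns is $N=\#\{k:u_k>u_0\}$. We use three alarms.

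- **(i) Exact observation:** $I_t(T-t)\ge1$.
- **(ii) Tests with $\varepsilon=0$:** a positive test.
- **(iii) Tests with $\varepsilon>0$:** at least $\nu(\varepsilon+b)w$ positive tests in $(\max(t-w,U_k),t]$. Here $b=(1-\varepsilon)r/(4\beta)$ and $w=w_0\log u_k$, for a large constant $w_0$.

Whatever the alarm,
$$u_{k+1}\le(1-p/2)u_k\quad(k\le N),\qquad\text{so that }N\le C\log T.\tag{3.7}$$

We collect all random errors in one variable, $Y=\Gamma+2Z_T^*+\Lambda/r$, where
$$\Gamma=\sup_{0\le t'\le t\le T,\ t'\le T-1}\big(s|W_t-W_{t'}|-\tfrac12z(T-t')\big)^+,$$
$$\Lambda=\max_{k\le N+1,\ S_k<T}\big(X_{S_k}-\log^+u_k\big)^+ .$$
Finally put $Q=\mathbb E\int_0^TI_t\,dt+\mathbb E\Lambda$.

**Lemma 3.3 (Square-root contraction).** *For each alarm, $J_T+\mathbb EY\le C(1+Q)$. Moreover, almost surely,*
$$N\le\log_2\log T+C\log(e+Y),\qquad \sum_{k\le N}\log u_k\le4\log T+C\log^2(e+Y).$$

*Proof.* By the Gaussian maximal inequality, the range $T-t'\in[2^j,2^{j+1}]$ contributes at most $C2^{j/2}e^{-cj^2}$ to $\mathbb E\Gamma$. Thus $\mathbb E\Gamma\le C$, and (3.4) gives $\mathbb EY\le C(1+Q)$.

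In the open period after lockdown $k$, equation (3.3) reads
$$D_t=z(u_k)-X_{S_k}/r+s(W_t-W_{S_k})+Z_t-Z_{S_k}.$$
Taking $k=N$ and $t=T$ gives $D_T\ge-Y$, that is, $X_T\le rY$. With (3.2) this proves the bound on $J_T$. Taking $k<N$ and $t=S_{k+1}$ gives
$$u_{k+1}=D_{S_{k+1}}+X_{S_{k+1}}/r\le2z(u_k)+Y .$$

The indices $k<N$ with $z(u_k)\ge Y$ form an initial segment $1,\dots,k_0$, possibly empty. For these indices,
$$\omega(u_{k+1})\le\omega(3z(u_k))\le\sqrt{\omega(u_k)},$$
because $\log(3z(u))\ge\frac12\log u$. Hence, for $k\le k_0+1$,
$$1\le\tfrac12\log u_k\le\log\omega(u_k)\le2^{1-k}\log T .$$
So $k_0\le\log_2\log T$, and these terms contribute at most $4\log T$ to the sum. Every remaining index $k\le N$ has $u_k\le Y^2$. By (3.7) there are at most $C\log(e+Y)$ of them. ∎

### 3.3 Optimal rates

**Theorem 3.4 (Number of lockdowns).** *Assume (A1)–(A3) and fix $x\in(0,1)$. As $T\to\infty$, we have $\inf_\zeta R_T(\zeta)=O(1)$. For every fixed $K>0$,*
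$$\inf_{\zeta\ \text{on–off}}\big(R_T(\zeta)+K\,\mathbb EN\big)=K\log_2\log T+O(1).$$
*The policy with alarm (i) attains both bounds. Every family of on–off controls with $R_T=O(1)$ has $\mathbb EN\ge\log_2\log T-O(1)$.*

**Theorem 3.5 (Value of testing).** *Assume (A1)–(A3) and fix $x$, $\nu$ and $\varepsilon$. As $T\to\infty$,*
$$\inf_{\zeta\ \text{test-based}}R_T(\zeta)\asymp\begin{cases}\sqrt T,&\nu=0,\\ \log T,&\nu>0,\ 0<\varepsilon<1,\\ \log\log T,&\nu>0,\ \varepsilon=0.\end{cases}$$
*These orders are attained by a single lockdown on $[0,pT)$, by alarm (iii), and by alarm (ii), respectively.*

The proofs use three estimates from Section 5. Lemma 5.1 bounds from below how often a plan must be revised. Lemma 5.2 bounds the information that tests provide. Lemma 5.3 bounds $Q$ for the three alarms.

*Proof of Theorem 3.4.* By (3.1) and (3.2), $R_T\ge-C$ for every control. For alarm (i), Lemma 5.3 gives $Q\le C$. Lemma 3.3 then yields $J_T\le C$ and $\mathbb EN\le\log_2\log T+C$.

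Conversely, apply Lemma 5.1 with $\delta=\min(\kappa,\theta)/K$. Every on–off control satisfies
$$K\,\mathbb EN+J_T\ge K\log_2\log T-C .$$
Both lower bounds follow from this and (3.1). ∎

*Proof of Theorem 3.5.* **Upper bounds.** For $\nu=0$ use (3.6). For alarms (ii) and (iii), Lemma 5.3 and (3.7) first give $Q\le C\log^2T$. Hence $\mathbb EY\le C\log^2T$. Both $\log(e+y)$ and $\log^2(e+y)$ are concave on $[0,\infty)$, so Lemma 3.3 gives
$$\mathbb EN\le C\log\log T,\qquad \mathbb E\sum_{k\le N}\log u_k\le C\log T .$$
Insert these bounds into Lemma 5.3 and use $J_T\le C(1+Q)$.

**Lower bounds.** Lemma 5.2 gives $J_T\ge c\sqrt T$ for large $T$ if $\nu=0$. If $\nu,\varepsilon>0$, it gives $J_T\ge c\log T$.

Now let $\nu>0$ and $\varepsilon=0$. The compensation formula gives
$$\mathbb E\Pi_T=\nu\,\mathbb E\int_0^TI_t\,dt\le\nu J_T/\kappa .$$
Enlarge $\mathcal F_0$ by the seed and all pairs $(t_j,V_j)$. Then $W$ remains a Brownian motion. Let $S_k=U_k$ be the time of the $k$th positive test, truncated at $T$. Until $S_{k+1}$, the control follows the schedule it would use if all tests after $S_k$ were negative. That schedule is $\mathcal F_{S_k}$-measurable. Lemma 5.1 with $\delta=1$ therefore gives $CJ_T\ge\log_2\log T-C$. ∎

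## 4 Qualitative implications and limiting regimes

The results of this section are proved in Appendix B.

### 4.1 A fixed number of lockdowns

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $v=(1-p)s^2$, $y_*=\Phi^{-1}(\eta_*/\eta_0)$ and
$$A_m=\eta_0\,\varphi(y_*)\;v^{1-2^{-m}}\;2^{(3-m)/2-2^{1-m}}\prod_{j=2}^m\big(1-2^{1-j}\big)^{2^{-j}} .$$

**Theorem 4.1.** *Assume (A1)–(A3), and fix $x\in(0,1)$ and $m\ge1$. As $T\to\infty$,*
$$\inf_{\zeta\ \text{on–off},\ N\le m\ \text{a.s.}}R_T(\zeta)\sim A_m\,T^{2^{-m}}(\log T)^{1/2-2^{-m}} .$$

With no lockdown the excess is $\Delta T+O(1)$, by Lemma 3.2. One lockdown reduces it to order $\sqrt T$, and a second to order $(T\log T)^{1/4}$. The last lockdown solves a newsvendor problem: each unit of time by which protection falls short costs $\Delta$, and each surplus unit costs $\eta_*$.

### 4.2 No terminal date

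For an on–off control on $[0,\infty)$, let $N_T$ count the lockdowns that begin before $T$. Its ergodic cost is $\eta_*+\limsup_T R_T/T$.

**Proposition 4.2.** *Assume (A1)–(A3). The ergodic value over all controls is $\eta_*$. Every on–off control attaining it satisfies $\mathbb EN_T/\log T\to\infty$. Conversely, if $n(T)/\log T\to\infty$, a deterministic on–off schedule attains it with $N_T=o(n(T))$.*

Thus the ergodic criterion assigns no value to surveillance under (A3). The distinctions in Theorem 3.5 appear only at the next order.

### 4.3 Linear infection costs

**Proposition 4.3.** *Assume (A1), (A2) and $c_1(x)=\alpha x$. Then (A3) holds if and only if*
$$\alpha>\alpha_*:=\theta\Big(\beta-\frac{\sigma^2(\beta+\gamma)}{2\beta}\Big).$$
*If $\alpha\le\alpha_*$, never intervening minimizes the total cost up to $O(1)$.*

For linear costs, our theorems therefore cover every case in which intervention can save more than a bounded amount.

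## 5 Stochastic control estimates

### 5.1 The number of revisions

A control *runs in rounds* if there are stopping times $0=S_0\le U_0\le S_1\le U_1\le\dots\le T$ with the following properties:

- $\zeta=\bar\zeta$ on $[S_k,U_k)$;
- on $[U_k,S_{k+1})$, the control agrees with an $\mathcal F_{U_k}$-measurable schedule $\xi^k:[0,T]\to[0,\bar\zeta]$;
- $N=\#\{k\ge1:S_k<T\}$ is finite almost surely.

On–off controls have this form, with $U_0=0$ and $\xi^k\equiv0$.

**Lemma 5.1.** *For each $\delta>0$ there is $C_\delta$ such that, for $T\ge e$, every control that runs in rounds satisfies*
$$\mathbb EN+\delta\,\mathbb E\Big[\int_0^TI_t\,dt+X_T\Big]\ge\log_2\log T-C_\delta .$$

*Proof.* Put $M_k=T-S_k+X_{S_k}/r$. We show that one round cannot reduce $M_k$ much below its square root.

**Step 1: one round.** Condition on $\mathcal F_{S_k}$ and shift time so that the round starts at $0$, with horizon $u$. Write $U,S,\xi,M,M'$ for $U_k,S_{k+1},\xi^k,M_k,M_{k+1}$, and put $q=\mathbb E\int_0^SI_t\,dt$. We claim that, for large $M$,
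$$\mathbb P(M'\le a)\le\frac{Ca}{\sqrt M}+\frac{C(1+q)}a,\qquad 1\le a\le\sqrt M.\tag{5.1}$$

Consider the conditions
$$Z_S^*\le a,\qquad W_u^*\le M^{3/4},\qquad \sup_{(u-a)^+\le t\le u}|W_u-W_t|\le a .$$
By (3.4), Kolmogorov's inequality and $u\le M$, the probability that one of them fails is at most $C(1+q)/a$. Suppose they all hold and $M'\le a$. Then $u-S\le a$ and $|D_S|\le a$. By (3.3),
$$-a\le D_S\le u-X_0/r-U/p+sM^{3/4}+a .$$
Thus $X_0/r+(1/p-1)U\le(u-U)+CM^{3/4}$. Since $M=(u-U)+U+X_0/r$, it follows that $u-U\ge cM$ for large $M$.

On the same event, (3.3) shows that
$$\Theta:=D_U-\frac1p\int_U^u\frac{\xi_t}{\bar\zeta}\,dt+s(W_u-W_U)$$
satisfies $|\Theta|\le|D_S|+a/p+sa+2a\le Ca$. Given $\mathcal F_U$, the variable $\Theta$ is Gaussian with variance $s^2(u-U)$. Hence
$$\mathbb P\big(u-U\ge cM,\ |\Theta|\le Ca\big)\le Ca/\sqrt M,$$
which proves (5.1).

**Step 2: a potential.** For $B\ge1$ let $\Psi(y)=\log_2(B+\log^+y)$. For $a>1$ we have $\Psi'(a)\le2/(a(1+\log a))$. Use (5.1) for $a\ge M^{1/4}$, and its value at $M^{1/4}$ for smaller $a$. This gives
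$$\mathbb E\big(\Psi(\sqrt M)-\Psi(M')\big)^+=\int_1^{\sqrt M}\Psi'(a)\,\mathbb P(M'\le a)\,da\le\frac{C_0}{\log M}+\frac{C_0\,q}{M^{1/5}},$$
with $C_0$ independent of $B$. On the other hand,
$$\Psi(\sqrt M)=\Psi(M)-1+\log_2\Big(1+\frac B{B+\log M}\Big)\ge\Psi(M)-1+\frac B{B+\log M}.$$
Take $B=\max(1,2C_0)$. Then there is $\bar M=\bar M(\delta)$ such that
$$\mathbb E\Psi(M')\ge\Psi(M)-1-\delta q\qquad\text{whenever }M\ge\bar M.\tag{5.2}$$

**Step 3: summation.** Let $n\le N+1$ be the first index with $S_n=T$ or $M_n<\bar M$. Sum (5.2) over $k<n\wedge j$ and let $j\to\infty$. This is justified because $\sup_{t\le T}X_t$ is integrable. Since $M_0\ge T$, we obtain
$$\mathbb E\Psi(M_n)\ge\log_2\log T-\mathbb EN-1-\delta\,\mathbb E\int_0^TI_t\,dt .$$
Finally, $\Psi(M_n)\le\Psi(\bar M)+\Psi(X_T/r)\le C_\delta+\delta X_T$. ∎

### 5.2 The information in tests

**Lemma 5.2.** *If $\varepsilon>0$, every test-based control satisfies*
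$$\tfrac12\log T\le\frac\nu{\kappa\varepsilon}J_T+\log(1+J_T)+C .$$
*If $\nu=0$, the same holds without the first term on the right.*

*Proof.* Let $\mathcal O$ consist of the seed and the times and results of all tests up to $T$. We use standard properties of mutual information, denoted $\mathsf I$; see [6].

The variable
$$\hat W=\frac1s\Big(\frac1p\int_0^T\frac{\zeta_t}{\bar\zeta}\,dt-D_0\Big)$$
is a function of $\mathcal O$. By (3.3), $s(W_T-\hat W)=-X_T/r-Z_T$. So (3.5) gives $\mathbb E|W_T-\hat W|\le C(1+J_T)$. A real variable with first absolute moment $a$ has differential entropy at most $\log(2ea)$. Therefore
$$\mathsf I(W;\mathcal O)\ge\mathsf I(W_T;\mathcal O)\ge\tfrac12\log T-\log(1+J_T)-C .$$

If $\nu=0$, the left side vanishes. Otherwise, note that the seed and the test times are independent of $W$. Given these, $W$ and the earlier results, result $j$ is Bernoulli with parameter $\varepsilon+(1-\varepsilon)I_{t_j}$. Its relative entropy with respect to Bernoulli$(\varepsilon)$ is at most the $\chi^2$-divergence, which is $(1-\varepsilon)I_{t_j}^2/\varepsilon$. The chain rule and the compensation formula give
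$$\mathsf I(W;\mathcal O)\le\frac1\varepsilon\,\mathbb E\sum_{t_j\le T}I_{t_j}=\frac\nu\varepsilon\,\mathbb E\int_0^TI_t\,dt\le\frac\nu{\kappa\varepsilon}J_T .\qquad∎$$

### 5.3 Moment estimates for the alarms

**Lemma 5.3.** *For alarms (i), (ii) and (iii), the last with $w_0$ large enough, we have respectively*
$$Q\le C,\qquad Q\le C(1+\mathbb EN),\qquad Q\le C\Big(1+\mathbb E\sum_{k\le N}\log u_k\Big).$$

*Proof.* The interval $[T-u_0,T]$ contributes at most $u_0$ to $\int I_t\,dt$. The rest of $[0,T]$ is covered by the rounds $k\le N$.

**Alarm (i).** At an alarm, $X_{S_k}\le\log u_k$. Hence $\Lambda\le X_0$.

By Lemma 2.1(b), the waiting periods before $T-u_0$ contribute at most $r^{-1}\mathbb E\sum_{k\le N}1/\max(u_{k+1},u_0)$. This is bounded by (3.7).

By Lemma 2.1(a), the lockdowns contribute at most $C\,\mathbb E\sum_{k\le N}I_{S_k}^\lambda$. For $k<N$, continuity gives $I_{S_{k+1}}\le\max(1/u_{k+1},I_{U_k})$. With $L=U_k-S_k\ge pu_k/2$, we have
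$$X_{U_k}=X_{S_k}+(\beta\bar\zeta-r)L-\sigma(W_{U_k}-W_{S_k})-r(Z_{U_k}-Z_{S_k}).$$
The last increment has bounded conditional first absolute moment, by Lemma 2.1(a) and (3.4). By the inequalities of Chebyshev and Markov, $X_{U_k}\ge(\beta\bar\zeta-r)L/2$ outside an event of conditional probability at most $C/L$. Thus $\mathbb E_{S_k}I_{U_k}^\lambda\le C/u_k$. The sum is bounded, again by (3.7).

**Test alarms.** Fix a round $k\le N$ and condition on $\mathcal F_{S_k}$. Write $S=S_k$, $U=U_k$, $\tau=S_{k+1}$, $u=u_k$ and
$$\chi_k=(X_\tau-X_S)^+\mathbf 1_{\{\tau<T\}} .$$
Then $\Lambda\le X_0+\sum_{k\le N}\chi_k$, and each lockdown contributes at most $C$ to $\mathbb E\int I_t\,dt$. It suffices to bound $\mathbb E\int_U^\tau I_t\,dt+\mathbb E\chi_k$ by $C$ for alarm (ii), and by $C\log u$ for alarm (iii).

**Alarm (ii).** The compensation formula gives $\nu\,\mathbb E\int_U^\tau I_t\,dt\le1$ and
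$$\mathbb E\chi_k\le\nu\,\mathbb E\int_U^\tau X_tI_t\,dt\le\nu\,\mathbb E\int_U^\tau\sqrt{I_t}\,dt .$$
Since $\mathcal A^0\sqrt x\ge(r\sqrt x-\beta x)/2$, Itô's formula gives $r\,\mathbb E\int_U^\tau\sqrt{I_t}\,dt\le2+\beta/\nu$.

**Alarm (iii): infections before the alarm.** Let $\rho=\inf\{t\ge U:I_t\ge x_1\}\wedge\tau$. Lemma 2.1(b) gives $\mathbb E\int_U^\rho I_t\,dt\le1/r$.

Up to time $\tau$, each window contains at most $\nu(\varepsilon+b)w+1$ positive tests. For large $w_0$ this is at most $\nu(\varepsilon+2b)w$. Covering $(\rho,\tau]$ by windows gives
$$\Pi_\tau-\Pi_\rho\le\nu(\varepsilon+2b)(\tau-\rho+w).$$
Taking expectations,
$$(1-\varepsilon)\,\mathbb E\int_\rho^\tau I_t\,dt\le2b\,\mathbb E[\tau-\rho]+Cw .$$
By (2.1) and $\ell(x)\ge r-\beta x$,
$$r\,\mathbb E[\tau-\rho]\le\beta\,\mathbb E\int_\rho^\tau I_t\,dt+|\log x_1| .$$
Since $2b\beta/r=(1-\varepsilon)/2$, these two inequalities imply $\mathbb E\int_\rho^\tau I_t\,dt\le Cw$.

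**Alarm (iii): prevalence at the alarm.** Every window lies in one of the at most $u+1$ intervals $[S+i,S+i+w+1]\cap[S,T]$, with $i$ an integer in $[0,u]$. The tests with $V_j\le\varepsilon+b/2$ form a Poisson process of rate $\nu(\varepsilon+b/2)$. Let $E$ be the event that one of the intervals contains at least $\nu(\varepsilon+b)w$ such tests. For large $w_0$, Chernoff's bound gives
$$\mathbb P(E)\le(u+1)e^{-cw}\le u^{-2}.$$
The drift and volatility of $X$ are bounded, so $\mathbb E\chi_k^2\le Cu^2$. Hence $\mathbb E[\chi_k\mathbf 1_E]\le C$.

Outside $E$, the window that raises the alarm contains a positive test with $V_j>\varepsilon+b/2$. At that test, $I_{t_j}>b/2$. Thus
$$\chi_k\le\log(2/b)+\max_iO_i,$$
where $O_i$ is the oscillation of $X$ on the $i$th interval. Bounded coefficients give $\mathbb Ee^{O_i}\le e^{Cw}$. By Jensen's inequality, $\mathbb E\max_iO_i\le\log(u+1)+Cw\le C\log u$. ∎

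## Appendix A. Auxiliary calculations

*Proof of Lemma 2.1.* For $\zeta\in\{0,\bar\zeta\}$ put $k=2(r-\beta\zeta)/\sigma^2$ and
$$\varrho(x)=\Big(\frac x{1-x}\Big)^{k+1}\exp\Big(-\frac{2\gamma}{\sigma^2(1-x)}\Big),\qquad \mu(x)=\frac{2\varrho(x)}{\sigma^2x^2(1-x)^2}.$$
Then $\mathcal A^\zeta F=(\varrho F')'/\mu$. So $\mathcal A^\zeta F=f$ is solved by
$$F'(x)=-\frac1{\varrho(x)}\int_x^1f(y)\mu(y)\,dy .$$
The ratio $\varrho'/\mu$ is the drift of $I$, which tends to $-\gamma$ at $1$. Hence $F'$ is bounded near $1$ for bounded $f$. Near $0$ we have $\varrho\asymp x^{k+1}$ and $\mu\asymp x^{k-1}$.

(a) Here $k<0$. Take $f(x)=x$ and $\lambda=\min(|k|,1/2)$. Then
$$0\le-F'(x)\le\frac Cx\int_x^1(x/y)^{|k|}dy\le Cx^{\lambda-1}.$$
With $F(0)=0$ this gives $-Cx^\lambda\le F\le0$. Itô's formula and localization yield $\mathbb E_S\int_S^{S'}I_t\,dt\le-F(I_S)$.

(b) For $I\le x_1$, the drift $(\beta(1-I)-\gamma)I$ is at least $rI$.

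(c) Here $k>0$, and $\pi$ has density proportional to $\mu$. Since $\ell=\mathcal A^0\log$, we have $\int\ell\mu=[\varrho(x)/x]_0^1=0$. Likewise $\int(\mathcal A^0h)\mu=[\varrho h']_0^1=0$. If $\pi(f)=0$ and $f=O(x)$, then $F'=\varrho^{-1}\int_0^xf\mu$ is also bounded near $0$. So $F$ is bounded, and Itô's formula gives the claim.

(d) With $a=r/\sigma^2$,
$$\mathcal A^0x^{-a}\le ax^{-a}(\beta x-r/2)\le C-cx^{-a}.$$
Thus $\sup_t\mathbb EI_t^{-a}\le x^{-a}+C$, and $X_t\le I_t^{-a}/a$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Define
$$f_m(u)=A_mu^{2^{-m}}\big(\log(e+u)\big)^{1/2-2^{-m}},\qquad z_m(u)=\sqrt{(1-2^{1-m})\,v\,u\log u}\quad(m\ge2).$$
Each $f_m$ is increasing and regularly varying, and $f_m(u)/u$ is decreasing. The constants are chosen so that
$$f_{m-1}(z_m(u))\sim f_m(u);\tag{B.1}$$
compare [1, Lemma 2.4]. For a standard normal variable $\mathcal N$, differentiation gives
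$$\min_y\mathbb E\big[\Delta(y+\mathcal N)^++\eta_*(y+\mathcal N)^-\big]=\eta_0\varphi(y_*),\tag{B.2}$$
with the minimum attained at $y_*$.

**Lower bound.** Let $a_m(u)$ be the infimum of $J_u$ over all initial states and all on–off controls with $N\le m$ and $S_1=0$. Let $b_m(u)$ be the infimum over all initial states and all on–off controls with $N\le m-1$. We prove by induction that
$$b_m(u)\ge(1-o(1))f_m\Big(\frac u{1-p}\Big),\qquad a_m(u)\ge(1-o(1))f_m(u).\tag{B.3}$$
In each step it suffices to consider states and controls whose cost is at most the stated value of $f_m$. All estimates are uniform over them. The bound for $b_1$ follows from Lemma 3.2 and (B.2).

*From $b_m$ to $a_m$.* By (3.5), $\mathbb E[X_u+Z_u^*]=O(\sqrt u)$. Equation (3.3) at time $u$ gives
$$U_1\le p\,\big(u+X_u/r+sW_u^*+Z_u^*\big).$$
Hence $U_1\le pu+u^{3/4}$ with probability tending to one. Since $G\ge0$, conditioning at $U_1$ gives
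$$J_u\ge(1-o(1))\inf_{u'\ge(1-p)u-u^{3/4}}b_m(u')\ge(1-o(1))f_m(u).$$

*From $a_{m-1}$ to $b_m$, for $m\ge2$.* By (3.3) and (3.5),
$$\mathbb E(D_0+sW_u)^-\le\mathbb E[X_u/r+Z_u^*]\le u^{2^{-m}+o(1)}.$$
The function $\mathbb E(y+\mathcal N)^-$ is decreasing, and equals $\exp(-(1+o(1))y^2/2)$ as $y\to\infty$. It follows that
$$D_0\ge(1-o(1))\,z_m\big(u/(1-p)\big).$$
Before the first lockdown the control is zero, so
$$u-S_1\ge D_{S_1}\ge D_0-sW_u^*-Z_u^*.\tag{B.4}$$
The subtracted terms have expectation $O(\sqrt u)=o(z_m(u))$. Thus $u-S_1\ge(1-o(1))z_m(u/(1-p))$ with probability tending to one. Conditioning at $S_1$ and using (B.1) gives the bound for $b_m$. This proves (B.3).

Now fix $x$, and consider a control with $N\le m$ and $J_T\le f_m(T)$. Here $D_0=T-O(1)$. By (B.4) and (3.5), $S_1\le T^{3/4}$ with probability tending to one. The bound for $a_m$ gives $J_T\ge(1-o(1))f_m(T)$.

**Upper bound.** Fix $\delta>0$ and $x_0=\min(x,x_1)$. We construct policies with at most $m$ lockdowns such that
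$$J_u\le\big((1+\delta)^{m-1}+o(1)\big)f_m(u),\tag{B.5}$$
uniformly over initial states in $[x_0,1)$. For bounded $u$ we do not intervene, which has bounded cost.

For large $u$, set $z=y_*\sqrt{vu}$ if $m=1$, and $z=(1+\delta)z_m(u)$ otherwise. Put $t_\pm=pu\pm u^{3/4}$. Lock down from time $0$ until
$$U=\inf\{t\ge t_-:D_t\le z\}\wedge t_+ .$$
Lemma 2.1(a) and (3.4) bound both $\mathbb E\int_0^UG\,dt$ and $\mathbb EZ_U^*$ by a constant.

If $D_U<z$ then $U=t_-$, and if $D_U>z$ then $U=t_+$. In both cases, (3.3) and $|z|+X_0/r=o(u^{3/4})$ give, for large $u$,
$$|D_U-z|\le(sW_u^*-u^{3/4})^++Z_U^* .$$
Hence $\mathbb E|D_U-z|\le C$.

For $m=1$, stay open after $U$. Apply Lemma 3.2 at time $U$, where $u-U=(1-p)u+O(u^{3/4})$. With (B.2) this gives $J_u=f_1(u)+O(u^{1/4})$.

For $m\ge2$, stay open until $\tau=\inf\{t\ge U:I_t\ge x_0\}\wedge u$. If $\tau<u$, continue with the policy for $m-1$ lockdowns. Put $W^\circ=\sup_{U\le t\le u}|W_t-W_U|$. By Lemma 2.1(b) and (3.4), the expected running cost up to $\tau$ is bounded, and
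$$|D_\tau-z|\le sW^\circ+Y',\qquad\text{with }Y'\ge0,\ \mathbb EY'\le C .$$
On $\{\tau=u\}$ we have $X_u\le r(sW^\circ-z)^++rY'$. The reflection principle gives
$$\mathbb E(sW^\circ-z)^+\le C\sqrt u\,\exp\Big(-\frac{z^2}{2s^2(u-t_-)}\Big)=o(f_m(u)).$$
On $\{\tau<u\}$ we have $u-\tau\le z+Y''$, where $Y''=sW^\circ+Y'+|\log x_0|/r$ has expectation $o(z)$. Since $f_{m-1}(z+y)\le(1+y/z)f_{m-1}(z)$ for $y\ge0$, equation (B.1) gives
$$\mathbb Ef_{m-1}(u-\tau)\le(1+o(1))f_{m-1}(z)\le(1+\delta+o(1))f_m(u).$$
The induction hypothesis now yields (B.5). Let $\delta\downarrow0$ and use (3.1). ∎

### B.2 Proof of Proposition 4.2

By (3.1) and (3.2), no control has ergodic cost below $\eta_*$. Suppose an on–off control attains $\eta_*$, so that $J_T=o(T)$. Let $L_T$ be its time in lockdown before $T$. By (3.3) and (3.5), $\mathbb E|L_T-pT|=o(T)$.

Fix $a>1$. Since $0<p<1$, the interval $(a^j,a^{j+1})$ contains a switch with probability tending to one as $j\to\infty$. Each lockdown accounts for at most two switches. Hence $\liminf\mathbb EN_T/\log T\ge1/(2\log a)$. Now let $a\downarrow1$.

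For the converse, define for large $t$
$$\delta(t)=\min\Big\{1,\ t^{-1/2}+\sup_{t'\ge t}\sqrt{\log t'/n(t')}\Big\}.$$
Set $T_0=0$, take $T_1$ large, and put $T_{k+1}=(1+\delta(T_k))T_k$ for $k\ge1$. Lock down during the first fraction $p$ of each interval $[T_k,T_{k+1})$. The interval lengths tend to infinity, so telescoping (3.6) gives
$$J_{T_k}\le\theta X_0+C\sum_{j<k}\sqrt{T_{j+1}-T_j}=o(T_k).$$
The running cost is bounded and $T_{k+1}/T_k\to1$, so the ergodic cost is $\eta_*$. Finally, $\delta$ is nonincreasing, so $N_T\le C+C\log T/\delta(T)=o(n(T))$. ∎

### B.3 Proof of Proposition 4.3

Take $h(x)=-\theta\sigma^2x/(2\beta)$. Direct calculation gives
$$g(x)+\mathcal A^\zeta h(x)=(\alpha-\alpha_*)x+\tfrac12\theta\sigma^2\zeta x(1-x).$$
So $\alpha>\alpha_*$ implies (A3). The same identity gives $\pi(g)=(\alpha-\alpha_*)\int x\,\pi(dx)$. Since (A3) forces $\pi(g)>0$, the converse follows.

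Now let $\alpha\le\alpha_*$. Identity (3.1) holds for this $h$ without (A3). The one-dimensional comparison theorem gives $I^\zeta\le I^0$ for every control. Therefore
$$R_T(\zeta)\ge(\alpha-\alpha_*)\,\mathbb E\int_0^TI_t^0\,dt-C\ge R_T(0)-C,$$
where the last step uses Lemma 2.1(d). ∎
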